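\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Safe Gaussian Elimination with a Circulant Multiplier:\\
a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pan and Zhao proved that if a nonsingular matrix is post-multiplied by a Gaussian random circulant or $f$-circulant matrix, then with probability 1 all leading principal minors of the product are nonzero. In exact arithmetic, {\em Gaussian elimination with no pivoting} can then be applied to this product with no division by 0. Their proof that the minors do not vanish identically takes four lemmas and over two pages. We prove this in one paragraph, for every $f$ and over every field, and we expand no determinant. For each minor we construct a multiplier that makes it nonzero. The first column of this multiplier lists the coefficients of a polynomial whose roots are chosen one by one, each removing one dimension from a null space.
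\end{abstract}

\noindent{\bf Keywords:} Gaussian elimination; Pivoting; Circulant matrices; Randomized pre-processing.

\section{Introduction}\label{sintr}

\subsection{Gaussian elimination with no pivoting}

Row interchanges keep Gaussian elimination away from zero pivots, but they cost communication and destroy matrix structure. One can avoid them by replacing a nonsingular input matrix $A$ with a product $AH$, for a random multiplier $H$, and then applying Gaussian elimination with no pivoting or its block version.\footnote{We write {\em GENP} and {\em BGE} for these two algorithms, as in \cite{PZ17}.} The computation is called {\em safe} if it never divides by 0.

Kaltofen and Saunders \cite{KS91} made it safe with high probability by means of two random triangular Toeplitz multipliers, and Kaltofen and Pan \cite{KP91} by means of a single Toeplitz multiplier. Pan and Zhao \cite{PZ15}, \cite{PZ17} showed that a single circulant multiplier suffices, which reduces both the number of random parameters and the arithmetic cost.

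\subsection{Contribution: universal safety of circulant pre-processing}

Our subject is \cite[Theorem 7.1]{PZ17}: {\em if $A$ is nonsingular and $H$ is an $f$-circulant matrix whose first column consists of variables, then no leading principal minor of $AH$ is the zero polynomial.} We take it as the main theorem of that paper. It supplies the universally safe structured multiplier announced there, and it is the one result there with a long proof.

We prove it in full, including the case $f=0$, and over an arbitrary field. The idea is that the first $l$ columns of $H$ can be made to span the polynomials of degree less than $n$ that vanish at $n-l$ points of our choice. We choose these points so that the span meets the null space of the first $l$ rows of $A$ only at 0. All we need is a dimension count and the fact that a nonzero polynomial over an infinite field takes a nonzero value.

The theorem concerns exact arithmetic. Circulant multipliers do not ensure numerical stability for all inputs (see \cite[Section 7.2]{PZ17}).

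\subsection{Earlier proofs and related ideas}

The proof in \cite{PZ17} expands a leading minor into monomials. It then uses induction along an ordering of index tuples to isolate the maximal minors of the first $l$ rows of $A$ one at a time. A more compact argument of the same kind goes back to \cite[Theorem 2]{KS91}. There one applies the Cauchy--Binet formula and shows that the minors of a Toeplitz matrix are linearly independent, by identifying their extreme monomials in a lexicographic order (see \cite{HT25} for a recent instance). If $x^n-f$ has $n$ distinct roots, one can instead diagonalize $H$ and combine the Cauchy--Binet formula with the Vandermonde determinant. For $n>1$ this excludes $f=0$ and the fields whose characteristic divides $n$. Our proof uses no expansion, ordering, or diagonalization, and it has no separate cases.

Neither of its ingredients is new. Viewing a Toeplitz matrix as polynomial multiplication is standard (cf. \cite{P01}), and so is the successive choice of interpolation points for a finite-dimensional space of functions. The closest idea that we know occurs in the rank condensers of \cite{FS12} and the subspace designs of \cite{GK16} (see also \cite[Section 2]{FG15}). There a subspace is avoided by the polynomials vanishing on a geometric progression, and the analysis relies on a folded Wronskian determinant. We are free to fit every point to the subspace, and so we need no such tool. We have not found this proof of the theorem in the literature.

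\subsection{Organization of the paper}

Section \ref{sdef} fixes the notation. Section \ref{scirc} contains the proof and its consequences for random multipliers. For completeness, Section \ref{sgauss} derives the upper bounds of \cite{PZ17} for unstructured Gaussian matrices. That section is independent of the main proof, and we claim no new idea in it. Section \ref{sconc} concludes the paper.

\section{Basic definitions and preliminary results}\label{sdef}

\subsection{General and $f$-circulant matrices}

\begin{enumerate}
\item
$\mathbb K$ is a field, and $M_{k,l}$ is the submatrix formed by the first $k$ rows and the first $l$ columns of a matrix $M$.
\item
An $n\times n$ matrix $B$ is {\em strongly nonsingular} if $\det B_{l,l}\neq 0$ for $l=1,\dots,n$. The pivots of GENP and the determinants of the pivot blocks of BGE are ratios of these minors (with $\det B_{0,0}=1$), and so both algorithms are safe for such a matrix. Elimination divides only by the first $n-1$ pivots. The last one is needed for back substitution.
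\item
We identify a column vector $w=(w_i)_{i=0}^{k-1}$ with the polynomial $w(x)=\sum_{i<k}w_ix^i$.
\item
For $f\in\mathbb K$, the $f$-{\em circulant matrix} with the first column $v=(v_i)_{i=0}^{n-1}$ is
$$Z_f(v)=\begin{pmatrix}v_0&fv_{n-1}&\cdots&fv_1\\ v_1&v_0&\ddots&\vdots\\ \vdots&\ddots&\ddots&fv_{n-1}\\ v_{n-1}&\cdots&v_1&v_0\end{pmatrix}.$$
It is {\em circulant} for $f=1$ and lower triangular Toeplitz for $f=0$.
\end{enumerate}

If $\deg v\le n-l$, then only zeros wrap around in the first $l$ columns of $Z_f(v)$, and these columns are $v,xv,\dots,x^{l-1}v$. Hence, for any $n\times n$ matrix $A$,
\begin{equation}\label{eqmul}
(AZ_f(v))_{l,l}\,u=A_{l,n}\,(vu)\quad\text{if $\deg v\le n-l$ and $\deg u<l$},
\end{equation}
where $vu$ is the product of the two polynomials.

\subsection{Random variables}\label{srnd}

A vector or matrix is {\em Gaussian} if its entries are independent real standard normal variables. The proof of the main theorem involves no probability. For its corollaries we use two standard facts.

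\begin{enumerate}
\item
A nonzero polynomial of total degree at most $l$ over $\mathbb K$ vanishes with a probability at most $l/|\mathcal S|$ when its variables are sampled independently and uniformly from a finite set $\mathcal S\subseteq\mathbb K$ (see \cite{S80} and also \cite{DL78}, \cite{Z79}).
\item
A nonzero polynomial with complex coefficients vanishes at a Gaussian vector with probability 0.
\end{enumerate}

\section{Symbolic GENP with one-sided circulant pre-processing}\label{scirc}

\subsection{No leading minor vanishes identically}

\begin{theorem}\label{thmain}
{\rm (Cf. \cite[Theorem 7.1]{PZ17}.)}
Let $A$ be a nonsingular $n\times n$ matrix over a field $\mathbb K$, let $f\in\mathbb K$, and let $1\le l\le n$. Then $\det (AZ_f(v))_{l,l}$ is a nonzero polynomial in the variables $v_0,\dots,v_{n-1}$.
\end{theorem}

\begin{proof}
By extending $\mathbb K$, we may assume that it is infinite. It suffices to find one vector $v$ for which the block is nonsingular. The null space $W$ of $A_{l,n}$ is a space of polynomials of dimension $d=n-l$. Pick a point at which some member of $W$ is nonzero, and keep only the members that vanish at this point. This lowers the dimension by 1. After $d$ such steps we have points $a_1,\dots,a_d$ such that {\em the only member of $W$ vanishing at all of them is} 0. Set
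$$v(x)=(x-a_1)\cdots(x-a_d),$$
with $v=1$ if $d=0$. If $(AZ_f(v))_{l,l}\,u=0$, then $vu\in W$ by (\ref{eqmul}). But $vu$ vanishes at $a_1,\dots,a_d$. Hence $vu=0$, and so $u=0$.
\end{proof}

\begin{remark}\label{reband}
The same proof tells us when a banded multiplier suffices. Let $A$ be any $n\times n$ matrix, let $0\le b\le n-l$, and set $v_i=0$ for $i>b$. Then $\det (AZ_f(v))_{l,l}$ is a nonzero polynomial in $v_0,\dots,v_b$ if and only if $A_{l,l+b}$ has rank $l$. Indeed, the block now maps $u$ to $A_{l,l+b}(vu)$, and so the rank condition is necessary. If it holds, apply the proof to the null space of $A_{l,l+b}$, which has dimension $b$.
\end{remark}

\subsection{Random multipliers}

\begin{corollary}\label{corand}
{\rm (Cf. \cite[Corollary 7.1]{PZ17}.)}
Let $A$ be a nonsingular $n\times n$ matrix over $\mathbb K$, let $f\in\mathbb K$, and write $B=AZ_f(v)$.

(i) Sample the coordinates of $v$ independently and uniformly from a finite set $\mathcal S\subseteq\mathbb K$. Then, for $1\le m\le n$, the blocks $B_{1,1},\dots,B_{m,m}$ are all nonsingular with a probability at least $1-m(m+1)/(2|\mathcal S|)$.

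(ii) If $\mathbb K=\mathbb C$ and $v$ is Gaussian, then $B$ is strongly nonsingular, and hence GENP and BGE are safe for it, with probability 1.

(iii) Both claims also hold for $B=Z_f(v)^TA$ and, if $f\neq 0$, for $B=Z_f(v)A$.
\end{corollary}

\begin{proof}
By Theorem \ref{thmain}, $\det B_{l,l}$ is a nonzero polynomial, and its degree is at most $l$. Apply the two facts of Section \ref{srnd} and sum over $l$ to obtain claims (i) and (ii).

For claim (iii), transpose $B$ and apply the theorem to $A^T$. In the last case use the identity $Z_f(v)^T=Z_{1/f}(v')$, where $v'=(v_0,fv_{n-1},\dots,fv_1)^T$ is an invertible linear function of $v$.
\end{proof}

\begin{remark}\label{recor}
The corollary makes two details of \cite[Corollary 7.1]{PZ17} precise. First, the bound $1-n(n-1)/(2|\mathcal S|)$ stated there is our case $m=n-1$, which covers all divisions made during elimination. For strong nonsingularity one must take $m=n$. E.g., for $A=I_2$, $f=1$, and $\mathcal S=\{0,1\}$, strong nonsingularity has probability $1/4$, which is less than $1/2$. Second, pre-multiplication by $Z_0(v)$ cannot work in general, because a lower triangular pre-multiplier leaves every singular leading block singular.
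\end{remark}

\section{GENP with a Gaussian multiplier or a Gaussian input}\label{sgauss}

In this section matrices are real, $\|\cdot\|$ is the spectral norm, and $M^+$ is the Moore--Penrose pseudo inverse. We write $\nu^+_{p,q}$ for a random variable distributed as $\|G^+\|$, for a $p\times q$ Gaussian matrix $G$. The bounds of \cite[Theorems 4.3 and 4.4]{PZ17} already have short proofs there, based on orthogonal invariance. We use the same idea and merely merge the cases.

\begin{theorem}\label{thgauss}
Let $G$ be an $n\times n$ Gaussian matrix, and let $P$ and $Q$ be fixed matrices of rank $k$ and of sizes $k\times n$ and $n\times k$, respectively. Then, with probability 1, the matrix $PGQ$ is nonsingular and
$$\|(PGQ)^{-1}\|\le \|P^+\|\;\nu^+_{k,k}\;\|Q^+\|.$$
\end{theorem}

\begin{proof}
Write $P=LU$ and $Q=VR$, where $L$ and $R$ are nonsingular $k\times k$ matrices and $UU^T=V^TV=I_k$. Then $\|L^{-1}\|=\|P^+\|$ and $\|R^{-1}\|=\|Q^+\|$. The entries of $G'=UGV$ are jointly normal and centered, and the covariance of its entries $(i,j)$ and $(r,s)$ is $(UU^T)_{ir}(V^TV)_{js}=\delta_{ir}\delta_{js}$. Thus $G'$ is Gaussian, and hence nonsingular with probability 1. Now invert $PGQ=LG'R$.
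\end{proof}

\begin{corollary}\label{cogauss}
Let $A$, $F$, and $H$ be $n\times n$ matrices and let $1\le k\le n$. With probability 1, the inverses below exist and satisfy the following bounds.

(i) If $A$ is fixed and nonsingular and $F$ and $H$ are independent Gaussian matrices, then
\begin{align*}
\|((AH)_{k,k})^{-1}\|&\le\nu^+_{k,k}\|(A_{k,n})^+\|\le\nu^+_{k,k}\|A^{-1}\|,\\
\|((FA)_{k,k})^{-1}\|&\le\nu^+_{k,k}\|(A_{n,k})^+\|\le\nu^+_{k,k}\|A^{-1}\|,\\
\|((FAH)_{k,k})^{-1}\|&\le\nu^+_{k,k}\,\nu^+_{n,k}\|A^{-1}\|.
\end{align*}

(ii) If $A$ is Gaussian and $F$ and $H$ are fixed and nonsingular (possibly $F=I_n$ or $H=I_n$), then
$$\|((FAH)_{k,k})^{-1}\|\le\|(F_{k,n})^+\|\,\nu^+_{k,k}\,\|(H_{n,k})^+\|\le\|F^{-1}\|\,\nu^+_{k,k}\,\|H^{-1}\|.$$
\end{corollary}

\begin{proof}
Let $E$ consist of the first $k$ columns of $I_n$. Apply Theorem \ref{thgauss} with $(P,G,Q)$ equal in turn to
$$(E^TA,H,E),\quad (E^T,F,AE),\quad (E^T,F,AHE),\quad (E^TF,A,HE),$$
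conditioning on $H$ in the third case. It remains to use the bound $\|(MY)^+\|\le\|M^{-1}\|\,\|Y^+\|$ and its transpose, for $M$ nonsingular and $Y$ of full column rank. This bound holds because $\|MYu\|\ge\|u\|/(\|M^{-1}\|\,\|Y^+\|)$ for all vectors $u$.
\end{proof}

These are claims (i)--(iii) of each of the two cited theorems. We neither use nor assert the equality in claim (iv) of \cite[Theorem 4.3]{PZ17}.

\section{Conclusions}\label{sconc}

Universal safety of random circulant pre-processing comes down to an interpolation fact: for a $d$-dimensional space of polynomials over an infinite field, there are $d$ points at which no nonzero member vanishes simultaneously. The proof uses the multiplier only through (\ref{eqmul}). It therefore applies unchanged to the matrix of multiplication by $v(x)$ modulo any polynomial of degree $n$, the $f$-circulant case being that of $x^n-f$.

\end{document}
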